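\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[square,comma,numbers]{natbib}
\numberwithin{equation}{section}

\def\cA{{\mathcal A}}
\def\cC{{\mathcal C}}
\def\cL{{\mathcal L}}
\def\cN{{\mathcal N}}
\def\cZ{{\mathcal Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\eps{\epsilon}
\def\one{\mathbf{1}}
\def\Lip{\mathrm{Lip}}
\def\Net{\mathrm{Net}}
\def\Err{\mathrm{Err}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Feedback Controls in finance:\\ remembering the past}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Deep empirical risk minimization constructs investment decisions as functions of time, current wealth and the latest return. We show that these memoryless rules achieve the optimal value over all adapted strategies for \emph{every} return process without an atom at zero, because wealth can store the past by means of a Besicovitch set. We then determine the cost of this memory. In a three-period exponential utility problem with $d$ assets, independent returns and a linear perfect hedge, the smallest median hedging error of a $K$-Lipschitz feedback is exactly of order $(\ln K)^{-1/(d-1)}$. For ReLU networks of depth $D$ and width $W$, the role of $\ln K$ is played by $D\ln W$. Consequently, no choice of the Lipschitz constant, and no choice of the width at a fixed depth, makes both the in-sample and the out-of-sample values converge faster than logarithmically in the number of training paths. Networks of growing depth converge at a polynomial rate.
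\end{abstract}

\section{Introduction}

A widely used approach to hedging and investment, originating in \cite{HE,BGTW}, represents the trading decision by a neural network and minimizes its average cost over a set of return trajectories. Reppen and Soner \cite{RS} analyze this method as empirical risk minimization over feedback actions $a(t,X_t,Z_t)$, where $X$ is the controlled state and $Z$ is the return process. They prove that large hypothesis spaces \emph{overlearn}: on the training set, they perform as if the future were known. They also prove that the in-sample and out-of-sample values are close to the optimal feedback value $v^*$ once the space has small bias and the training set is large relative to its complexity \cite[Theorem 8.5]{RS}.

No Markov property is needed for this estimate, and this generality raises two questions. First, $v^*$ is identified with the value $v^*_{ad}$ over all adapted controls only in Markovian models \cite[Remark 3.1]{RS}. One may ask what is lost otherwise. Second, the size of a space with small bias is not quantified, so the estimate gives no rate. The analyses in \cite{HPBL,BCR} assume a Markov structure, while methods designed for path-dependent problems, such as \cite{BBHRN}, supply features of the history to the policy. Neither line of work addresses these questions.

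Our answer to the first is that nothing is lost. By Theorem \ref{t.memory}, $v^*=v^*_{ad}$ for an arbitrary law of $Z$ and an arbitrary bounded continuous path-dependent cost, provided that the action moves the state in a non-degenerate way. For wealth dynamics, it suffices that the return vector is almost surely non-zero. The investor records the past in her wealth by perturbing her portfolio slightly. The difficulty is that the perturbation is multiplied by a return she does not yet know, and is then added to a wealth she is about to forget. Geometrically, she chooses a line $z\mapsto x+\alpha z$ through each intercept $x$, and the lines used for different histories must be essentially disjoint. This is possible because a set of measure zero can contain a line through every intercept.

The same geometry answers the second question, since thin neighborhoods of such sets are only logarithmically small. Theorem \ref{t.rate} turns this fact into a lower bound for a three-period variant of the utility problem in \cite[Example 6.1]{RS}, and a construction matches it for every quantile of the hedging error. Combined with overlearning, it yields Theorem \ref{t.erm}. Under the Lipschitz regularization of \cite[Remark 7.7]{RS}, or with networks of fixed depth, one of the two errors estimated in \cite[Theorem 8.5]{RS} is at least of order $(\ln n)^{-2/(d-1)}$ for $n$ training paths, however the space is tuned. A fixed small accuracy then requires a training set that is doubly exponential in $d$. If the depth grows with $n$, both errors decay polynomially.

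Several ingredients are classical. The use of the state as a signal goes back to Witsenhausen \cite{Wit}. The closest precedents for Theorem \ref{t.memory} are \cite{Bis,SA}, where observations are hidden in the low-order digits of a control that is itself observed later. Here neither the previous control nor the previous state is observed. The null sets we use are those of Sawyer \cite{Saw} and Wisewell \cite{Wis}, and their finite versions are Perron trees, as in Keich \cite{Kei}. The second moment computation in Section \ref{s.lower} is that of C\'ordoba \cite{Cor}. Signaling over an interference known to the sender is the subject of \cite{Cos}, and a logarithmic count similar to C\'ordoba's appears in the work of Davoodi and Jafar \cite{DJ} on channels with uncertain gains. For networks, we use the counting of linear pieces \cite{Tel} and bit extraction \cite{BHLM}. Dong, Luo and Ma \cite{DLM} prove exponential width lower bounds for Markov problems whose optimal policies become intricate over a long horizon. In our example the horizon is three, all coefficients are analytic, and the optimal adapted strategy is linear.

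Section \ref{s.notation} fixes the notation, and Section \ref{s.feedback} proves the optimality of feedback actions. Section \ref{s.example} introduces the example and states the approximation rates, which are proved in Sections \ref{s.lower} and \ref{s.upper}. The consequences for training are derived in Section \ref{s.erm}.

\section{Notation and Conventions}
\label{s.notation}

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $s^\pm$ for positive and negative parts, and $e_1$ for the first coordinate vector. To \emph{clip} a vector to a cube is to project it onto that cube. The letters $c,C$ denote positive absolute constants that may change from line to line. Any dependence on a parameter is shown by a subscript. In particular, $c,C,c_p,C_p$ do not depend on the number of assets.

\section{Optimal Feedback Controls}
\label{s.feedback}

\subsection{Problem}

Let $Z=(Z_1,\ldots,Z_T)$ be a process with values in a closed subset $\cZ$ of a Euclidean space, and set $Z_0=0$. The action set $\cA\subset\R^d$ is closed and convex with non-empty interior. An $\cA$-valued control $A$ adapted to $Z$ drives a state in $\R^m$ from a fixed initial point by
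$$
X_{t+1}=f(t,X_t,A_t,Z_{t+1}),\qquad t=0,\ldots,T-1,
$$
and has performance $v(A):=\E[\varphi(X,A,Z)]$. Here $f(t,\cdot)$ is continuous on $\R^m\times\R^d\times\cZ$, and $\varphi$ is bounded and continuous.

As in \cite{RS}, $\cC$ is the set of bounded continuous $\cA$-valued functions $a(t,x,z)$. Each generates the control $A^a_t=a(t,X_t,Z_t)$, and we write $v(a):=v(A^a)$. Set
$$
v^*:=\inf_{a\in\cC}v(a),\qquad v^*_{ad}:=\inf_{A\text{ adapted}}v(A).
$$

\begin{assumption}[Non-degeneracy]
\label{a.nd}
For each $t$ there are a $d\times m$ matrix $E_t$ and a Borel set $\cZ_t$ with $\P(Z_{t+1}\in\cZ_t)=1$ such that, for $z\in\cZ_t$, the map $(x,\alpha)\mapsto f(t,x,\alpha,z)$ is $C^1$ and $\partial_\alpha f\,E_t$ is everywhere invertible.
\end{assumption}

The wealth dynamics $f=x+\alpha\cdot z$ satisfy this assumption whenever $\P(Z_t=0)=0$ for all $t\ge1$. Indeed, by Fubini's theorem, almost every vector $E_t$ satisfies $\P(E_t\cdot Z_{t+1}=0)=0$.

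\begin{theorem}
\label{t.memory}
Under Assumption \ref{a.nd}, every adapted control is a limit in probability of controls $A^{a}$ with $a\in\cC$. In particular, $v^*=v^*_{ad}$.
\end{theorem}

\subsection{Storing the Past}

We need the following version of the construction in \cite{Saw,Wis}, and include its short proof.

\begin{lemma}
\label{l.sawyer}
For every $r>0$ there is a Borel map $\psi:\R^m\to\R^m$ with $|\psi|\le r$ such that $(g-\psi)(O)$ is Lebesgue null for every open $O\subset\R^m$ and every $C^1$ map $g:O\to\R^m$.
\end{lemma}

\begin{proof}
Let $L_0=0,L_1,L_2,\ldots$ be a dense sequence of $m\times m$ matrices, and let $s_j\downarrow0$ be powers of two. Denote by $\langle x\rangle_j$ the position of $x$ relative to the lower corner of its half-open dyadic cube of side $s_j$, and set
$$
\psi(x):=\sum_{j\ge1}(L_j-L_{j-1})\langle x\rangle_j .
$$
We let $s_j$ decrease so fast that the series is bounded by $r$ and its tail after the $j$-th term is bounded by $s_j/j$. On each dyadic cube of side $s_j$, the function $\psi(x)-L_jx$ is then within $s_j/j$ of a constant.

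Fix $\eta>0$ and a dyadic cube $Q$ whose closure lies in $O$. Divide $Q$ into dyadic cubes $Q'$ on which $Dg$ oscillates by at most $\eta$. For each $Q'$ there are arbitrarily large $j$ with $\|Dg-L_j\|\le2\eta$ on $Q'$ and $1/j\le\eta$. For such $j$, the map $g-\psi$ sends every dyadic cube of side $s_j$ in $Q'$ to a set of diameter at most $C_m\eta s_j$. Summing over these cubes and over $Q'$, the outer measure of $(g-\psi)(Q)$ is at most $C_m\eta^m|Q|$. Hence it is zero, and countably many such $Q$ cover $O$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.memory}]
Fix an adapted control $A$ and $\delta>0$.

\emph{Step 1: finitely many histories.} There are a Borel map $\pi$ from $\cZ$ to a finite set and functions $\alpha_t$ with values in the interior of $\cA$ such that
$$
\P(|\alpha_t(I_t)-A_t|>\delta)\le\delta,\qquad I_t:=(\pi(Z_1),\ldots,\pi(Z_t)).
$$
To obtain them, truncate $A$, apply martingale convergence along refining finite partitions that generate the Borel sets of $\cZ$, and move the finitely many resulting values into the interior. Choose $r>0$ so that $|E_ts|\le\delta$ and $\alpha_t(\mu)+E_ts\in\cA$ for all $t,\mu$ and $|s|\le2r$. Let $\psi$ be given by Lemma \ref{l.sawyer}.

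\emph{Step 2: a Borel feedback that remembers.} We construct inductively a Borel feedback $a$ and finite-valued Borel maps $h_t$ with $h_t(X_t,Z_t)=I_t$ almost surely. The map $h_0$ is constant. Given $h_t$ and vectors $\theta_\mu\in\R^m$ with $|\theta_\mu|\le r$, define
$$
a(t,x,z):=\alpha_t(\mu)+E_t(\theta_\mu+\psi(x)),\qquad\text{where }\mu=h_t(x,z).
$$
Let $\Gamma_\mu$ be the set of all $(\theta,y,z)$ with $z\in\cZ_t$ such that
$$
y=f\big(t,x,\alpha_t(\mu)+E_t(\theta+\psi(x)),z\big)\quad\text{for some }x\in\R^m .
$$
As a projection of a Borel set, it is universally measurable.

Fix $y$ and $z\in\cZ_t$. By the implicit function theorem, the solutions $(x,s)$ of $f(t,x,\alpha_t(\mu)+E_ts,z)=y$ are covered by countably many $C^1$ graphs $s=g(x)$. If $(\theta,y,z)\in\Gamma_\mu$, then $\theta=g(x)-\psi(x)$ for one of them. By Lemma \ref{l.sawyer}, the set of such $\theta$ is null.

Now draw the $\theta_\mu$ uniformly from the ball of radius $r$, independently of each other and of $Z$. On $\{I_t=\nu\}$, the state $X_{t+1}$ is almost surely a function of $Z$ and $\theta_\nu$ only. Therefore,
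$$
\P\big(I_t=\nu,\ (\theta_\mu,X_{t+1},Z_{t+1})\in\Gamma_\mu\big)=0,\qquad\mu\ne\nu .
$$
By Fubini's theorem, this remains true for some deterministic choice of the $\theta_\mu$, which we fix. On the other hand, $(\theta_\nu,X_{t+1},Z_{t+1})\in\Gamma_\nu$ almost surely on $\{I_t=\nu\}$. Thus the laws of $(X_{t+1},Z_{t+1})$ on the finitely many events $\{I_t=\nu\}$ are mutually singular. So $I_t$, and with it $I_{t+1}$, is almost surely a Borel function of $(X_{t+1},Z_{t+1})$. This defines $h_{t+1}$. By construction, $|A^a_t-\alpha_t(I_t)|\le\delta$ almost surely.

\emph{Step 3: continuity.} By Lusin's theorem, $a(t,\cdot)$ is continuous on a compact set that contains $(X_t,Z_t)$ with probability at least $1-\delta$. Extend this restriction to a bounded continuous function and project it onto $\cA$. The resulting $\tilde a\in\cC$ generates exactly the same trajectory as $a$ with probability at least $1-T\delta$. Hence
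$$
\P(|A^{\tilde a}_t-A_t|>2\delta)\le(T+1)\delta .
$$
As $\delta\to0$, continuity of $f,\varphi$ and bounded convergence give $v(\tilde a)\to v(A)$.
\end{proof}

The theorem also applies to empirical laws. For a training set $\cL_n=\{Z^{(1)},\ldots,Z^{(n)}\}$, let $L(a;\cL_n)$ be the average cost of $a$ on these trajectories.

\begin{corollary}
\label{c.tree}
Let $f=x+\alpha\cdot z$ and suppose that $Z^{(i)}_t\ne0$ for all $i$ and $t\ge1$. Then $\inf_{a\in\cC}L(a;\cL_n)$ equals the infimum of the average cost over all actions $(A^{(i)}_t)$ such that $A^{(i)}_t=A^{(j)}_t$ whenever $Z^{(i)}$ and $Z^{(j)}$ agree up to time $t$.
\end{corollary}

\begin{proof}
These are the adapted controls when $Z$ is uniform on $\cL_n$.
\end{proof}

This identifies the overlearned value without the distinctness hypothesis of \cite[Theorem 7.4]{RS}. Repeated values of the returns, as in a binomial model, give no protection once two histories have separated.

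\section{A Merton Problem}
\label{s.example}

\subsection{Market and Claim}

Let $T=3$, $d\ge2$, $q:=d-1$ and $\cA=\cZ=[-1,1]^d$. The returns $Z_1,Z_2,Z_3$ are independent and uniform on this cube. We write $Z_t=(\xi_t,\zeta_t)\in\R\times\R^q$. Wealth satisfies $X_0=0$ and $X_{t+1}=X_t+A_t\cdot Z_{t+1}$. An investor with exponential utility has sold the claim
$$
H:=\xi_1+Y\cdot\zeta_3,\qquad Y:=\zeta_1/\sqrt q ,
$$
which is a forward on the first asset plus a contract on the serial covariance of the others. She minimizes $v(A)=\E[e^{-R}]$, where the \emph{hedging error} is
\begin{equation}
\label{e.R}
R:=X_3-H=(A_0-e_1)\cdot Z_1+A_1\cdot Z_2+(A_2-(0,Y))\cdot Z_3 .
\end{equation}
Since $|X_t|\le td$, the coefficients can be truncated to meet the boundedness assumption of \cite{RS} without changing any value. As $\E[R]=0$,
\begin{equation}
\label{e.growth}
v(A)-1=\E[e^{-R}-1+R]\ge\tfrac13\,\E[\min(R^2,1)] .
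\end{equation}
The strategy $A_0=e_1$, $A_1=0$, $A_2=(0,Y)$ is a perfect hedge. So Theorem \ref{t.memory} gives $v^*=v^*_{ad}=1$, although a feedback action does not observe $Y$ at time two.

\subsection{Approximation Rates}

For $K\ge3$, let $\Lip_K$ consist of all $a\in\cC$ such that each $a(t,\cdot)$ is $K$-Lipschitz. For $D\ge1$ and $W\ge2$, let $\Net_{D,W}$ consist of the ReLU networks with input $(t,x,z)$, $D$ hidden layers of width $W$, arbitrary weights, and an affine output clipped to $\cA$. Define the \emph{size} of these spaces by
$$
\kappa(\Lip_K):=\ln K,\qquad\kappa(\Net_{D,W}):=D\ln(W+1),
$$
so that $\kappa\ge1$. For $p\in(0,1)$, the $p$-quantile of the hedging error of $a$ is
$$
\eps_p(a):=\inf\{\eps\ :\ \P(|R|\le\eps)\ge p\}.
$$

\begin{theorem}
\label{t.rate}
Let $\cN$ be $\Lip_K$ or $\Net_{D,W}$, and let $\kappa=\kappa(\cN)$. Then
\begin{align}
c_p\,\kappa^{-1/(d-1)}&\le\inf_{a\in\cN}\eps_p(a)\le C_p\,\kappa^{-1/(d-1)},\label{e.quantile}\\
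c\,\kappa^{-2/(d-1)}&\le\inf_{a\in\cN}v(a)-v^*\le C\,\kappa^{-2/(d+1)} .\label{e.bias}
\end{align}
For networks, the lower bounds hold for all $D,W$. The upper bounds hold for $D\ge D_0$ and $W\ge D^4$, where $D_0$ is an absolute constant.
\end{theorem}

In particular, a bias below a certain absolute constant requires $\kappa\ge2^{d-1}$. The Lipschitz constant, or the width at any fixed depth, must then be doubly exponential in the number of assets.

\begin{remark}
The claim can be absorbed into the market. If $\widetilde\P$ has density proportional to $e^H$, then $v(a)=\E[e^H]\,\widetilde\E[e^{-X_3}]$, and $1\le\E[e^H]\le e^{1/3}$. Thus \eqref{e.bias} also holds for a pure investment problem whose returns are serially dependent.
\end{remark}

\begin{remark}
Assumption \ref{a.nd} cannot be dropped. Replace $Z_2$ by zero, and suppose that $v(a)\to1$ along a sequence of feedbacks. By \eqref{e.growth} and the orthogonality of the terms in \eqref{e.R}, $A_0\to e_1$ and $A_2\to(0,Y)$ in $L^2$. But $A_2$ is now a function of $X_1=A_0\cdot Z_1$, and the law of $(X_1,Y)$ converges in total variation to that of the independent pair $(\xi_1,Y)$. This is a contradiction, so $v^*>v^*_{ad}$.
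\end{remark}

\section{Lower Bounds}
\label{s.lower}

We use the following estimate, valid for $s\in\R$, $\theta\in\R^d$ and $\eps>0$:
\begin{equation}
\label{e.ball}
\P(|s+\theta\cdot Z_1|\le\eps)\le\frac{2\eps}{\max(|s|,|\theta|)} .
\end{equation}
It is trivial for $\theta=0$. Otherwise, the density of $\theta\cdot Z_1$ is even and log-concave, so its value at $y$ is at most $1/(2|y|)$. This gives the bound $2\eps/|s|$ for $|s|\ge2\eps$, which is the only case needing proof. By Ball's theorem \cite{Ball}, hyperplane sections of the unit cube have volume at most $\sqrt2$. So the density is also at most $1/|\theta|$, which gives the other bound.

For $a\in\cN$, let $g(x,z)$ denote the last $q$ coordinates of $a(2,x,z)$. The only property of $\cN$ we need is that, for every $z$,
\begin{equation}
\label{e.tv}
g(\cdot,z)\text{ has total variation at most }6de^{\kappa}\text{ on }[-3d,3d].
\end{equation}
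This is clear for $\Lip_K$. For a network restricted to a line, each hidden layer multiplies the number of affine pieces by at most $W+1$. On each of the resulting pieces, a clipped coordinate is monotone and varies by at most two. Hence \eqref{e.tv} holds in this case as well.

\begin{lemma}
\label{l.forget}
Suppose that \eqref{e.tv} holds and $A_0\cdot e_1\ge1/2$. Then, for $0<s\le1/2$ and $r:=s\kappa^{-1/q}/6$,
$$
\P\big(|g(X_2,Z_2)-Y|\le r\big)^2\le Cs\ln(e/s).
$$
\end{lemma}

\begin{proof}
Set $\gamma:=(6r)^q=s^q/\kappa$ and $\rho:=r\gamma e^{-\kappa}\le1/4$. Let $\widetilde X$ be $X_2$ plus an independent variable that is uniform on $[-\rho,\rho]$. Let $\phi$ be the conditional density of $\widetilde X$ given $(\zeta_1,Z_2)$.

We first bound the second moment of $\phi$. Let $A_1',X_2'$ be obtained from $A_1,X_2$ by replacing $\xi_1$ with an independent copy $\xi_1'$. Then
$$
\E\int\phi^2\le\frac1{2\rho}\,\P(|X_2-X_2'|\le2\rho),
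$$
and
$$
X_2-X_2'=(A_0\cdot e_1)(\xi_1-\xi_1')+(A_1-A_1')\cdot Z_2 .
$$
By \eqref{e.ball}, the conditional probability of $|X_2-X_2'|\le2\rho$ given $(Z_1,\xi_1')$ is at most $8\rho/|\xi_1-\xi_1'|$, whatever $A_1-A_1'$ may be. As $|\xi_1-\xi_1'|$ has density at most one,
\begin{equation}
\label{e.l2}
\E\int\phi^2\le\frac1{2\rho}\int_0^2\min(1,8\rho/y)\,dy\le4\ln(1/\rho).
\end{equation}

Next, let $G=G(\zeta_1,Z_2)$ be the set of $y\in[-2d-1,2d+1]$ such that either $|g(y,Z_2)-Y|\le2r$, or the variation of $g(\cdot,Z_2)$ on $[y-\rho,y+\rho]$ exceeds $r$. The event in the lemma implies $\widetilde X\in G$.

The unit ball of $\R^q$ has volume at most $(2\pi e/q)^{q/2}$, so $Y$ lies in any given ball of radius $2r$ with probability at most $\gamma$. Since $Y$ is independent of $Z_2$, the first condition contributes at most $5d\gamma$ to $\E|G|$. By \eqref{e.tv} and Markov's inequality, the second contributes at most $2\rho\cdot6de^\kappa/r=12d\gamma$. The Cauchy--Schwarz inequality and \eqref{e.l2} now give
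$$
\P(\widetilde X\in G)^2=\Big(\E\int_G\phi\Big)^2\le68\,d\gamma\ln(1/\rho).
$$
Finally,
$$
\ln(1/\rho)=\kappa+\ln6+d\ln(1/s)+(1+1/q)\ln\kappa\le5d\kappa\ln(e/s),
$$
and $d^2\gamma\kappa=d^2s^{d-1}\le Cs$ because $s\le1/2$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{t.rate}]
Fix $a\in\cN$ and suppose first that $A_0\cdot e_1<1/2$. Let $R_1,R_2,R_3=R$ be the partial sums in \eqref{e.R}. For $\lambda,\eta>0$, \eqref{e.ball} gives $\P(|R_1|\le\eta)\le4\eta$ and
$$
\P(|R_t|\le\eta)\le\P(|R_{t-1}|\le\lambda\eta)+2/\lambda,\qquad t=2,3.
$$
With $\lambda=\eps^{-1/3}$, we obtain $\P(|R|\le\eps)\le4\lambda^2\eps+4/\lambda=8\eps^{1/3}$.

If $A_0\cdot e_1\ge1/2$, choose $s=s_p$ so that the probability in Lemma \ref{l.forget} is at most $p/3$. Applying \eqref{e.ball} conditionally on $(Z_1,Z_2)$ gives $\P(|R|\le\eps)\le p/3+2\eps/r$.

In both cases, $\P(|R|\le c_p\kappa^{-1/q})<p$ with $c_p:=\min\{(p/9)^3,\,ps_p/36\}$. This is the lower bound in \eqref{e.quantile}. Taking $p=1/2$ and using \eqref{e.growth} gives the one in \eqref{e.bias}.
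\end{proof}

\section{Construction of Feedback Actions}
\label{s.upper}

\subsection{A Perron Tree}

We need a finite version of Lemma \ref{l.sawyer} in which membership in the small set is easy to test. Fix an integer $N\ge100$ and define
$$
u_0:=-N,\qquad u_{j+1}:=u_j+\Delta_j,\qquad\Delta_j:=(1+|u_j|)^{3/2}/N .
$$
Let $k$ be the first index with $u_k\ge N$. For $j\le k$ we have $1+|u_j|\le2N$, and hence $\Delta_j\le0.15\,(1+|u_j|)$. Therefore $|u_j|\le3N$ for $j\le k+1$, and
\begin{equation}
\label{e.delta}
\tfrac23\Delta_j\le(1+|u|)^{3/2}/N\le\tfrac32\Delta_j,\qquad u\in[u_j,u_{j+1}],\ j\le k .
\end{equation}
In particular, $\Delta_{j+1}\le\frac32\Delta_j$. The integral of $(1+|u|)^{-3/2}$ is at least $2/(3N)$ over each of these intervals and equals $4$ over $\R$. Thus $k+1\le6N$.

Write $x\in[0,1)$ as $x=\sum_{j=1}^kx_j2^{-j}+x'$ with $x_j\in\{0,1\}$ and $0\le x'<2^{-k}$. Set
$$
\psi_N(x):=-\sum_{j=1}^ku_jx_j2^{-j}-u_{k+1}x',
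$$
so that $|\psi_N|\le3N$. For a real $z$ with $1/N\le|z|\le1$ and sign $\sigma$, define
$$
w_j:=2^{-j}(\sigma-|z|u_j),\qquad\tau:=\sum_{j=1}^kw_j^-+2w_{k+1}^-,
$$
$$
S(z):=\Big\{\sum_{j=1}^k\omega_jw_j^+\ :\ \omega\in\{0,1\}^k\Big\}+[0,\tau].
$$

\begin{lemma}
\label{l.perron}
For such $x$ and $z$, we have $w_{j+1}^+\le w_j^+/2$,
$$
\sigma(x+z\psi_N(x))+\tau\in S(z),\qquad\text{and}\qquad|S(z)|\le\frac{17}{N\sqrt{|z|}} .
$$
\end{lemma}

\begin{proof}
Set $u:=1/z$ and choose $J\in\{0,\ldots,k\}$ with $u_J\le u<u_{J+1}$. Since $w_j=2^{-j}|z|(u-u_j)$, the first claim holds, and $w_j<0$ exactly when $j>J$. The second claim follows from
$$
\sigma(x+z\psi_N(x))+\tau=\sum_{j=1}^kx_jw_j^++\sum_{j=1}^k(1-x_j)w_j^-+(2-2^{k+1}x')w_{k+1}^- .
$$
For the third, $u_j-u\le\Delta_J+\cdots+\Delta_{j-1}$ for $j>J$, so
$$
\tau\le|z|\sum_{i=J}^k2^{-i}\Delta_i\le4|z|2^{-J}\Delta_J .
$$
By \eqref{e.delta}, $\Delta_J\le\frac32(2/|z|)^{3/2}/N$. We conclude because $S(z)$ is a union of at most $2^J$ intervals of length $\tau$.
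\end{proof}

\subsection{Writing and Reading}

\begin{lemma}
\label{l.code}
Let $N\ge100$, $B\ge2$ and $b\ge1$ be integers with $M:=B^q\le N$. Let $\cN$ be either $\Lip_K$ with $K\ge e^{CN}$, or $\Net_{D,W}$ with $D\ge C(1+N/b)$ and $W\ge CN^32^b$. Then $\cN$ contains a feedback whose actions have the form
$$
A_0=e_1,\qquad A_1=\beta e_1,\qquad A_2=(0,\widehat Y),\qquad|\beta|\le1,\quad|\widehat Y|\le1,
$$
and for which the event $\Omega_0:=\{|\beta|\le4/N,\ |\widehat Y-Y|\le1/B\}$ has probability at least $1-70M/N$.
\end{lemma}

\begin{proof}
\emph{Step 1: a discontinuous feedback.} Divide the range $[-q^{-1/2},q^{-1/2}]^q$ of $Y$ into $M$ equal cubes with centers $y_\nu$. Let $\mu$ be the index of the cube containing $Y$, so that $|y_\mu-Y|\le1/B$. Write $N^2\xi_1=i+x$ with $i$ an integer and $x\in[0,1)$. For shifts $\theta_\nu\in[0,N]$ to be chosen, set
$$
\beta:=N^{-2}(\theta_\mu+\psi_N(x)).
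$$
Then $|\beta|\le4/N$ and, with $z:=\xi_2$,
$$
N^2X_2=i+z\theta_\mu+x+z\psi_N(x).
$$
At time two, we \emph{accept} the index $\nu$ if $|z|\ge1/N$ and
\begin{equation}
\label{e.accept}
\sigma(N^2X_2-i'-z\theta_\nu)+\tau\in S(z)\quad\text{for some integer }|i'|\le N^2 .
\end{equation}
Let $\widehat Y$ be the sum of the accepted centers, clipped to the range of $Y$. It is a function of $(X_2,\xi_2)$.

If $|z|\ge1/N$, then $\mu$ is accepted by Lemma \ref{l.perron}. To control the other indices, draw the shifts independently and uniformly from $[0,N]$, and condition on $Z$ and $\theta_\mu$. An index $\nu\ne\mu$ is accepted only if $z\theta_\nu$ modulo one lies in a given set of measure at most $|S(z)|$. As $N|z|\ge1$, this variable has density at most two. Since $\E|\xi_2|^{-1/2}=2$,
$$
\P(|\xi_2|<1/N\ \text{ or }\ \widehat Y\ne y_\mu)\le\frac1N+\frac{68(M-1)}N\le\frac{68M}N .
$$
We fix deterministic shifts for which this bound holds. It remains to reproduce these actions within $\cN$, outside a further event of probability $2/N$.

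\emph{Step 2: Lipschitz feedbacks.} As a function of $Z_1$, $\beta$ is affine with slope at most $3N$ on each cell of an arrangement of at most $e^{CN}$ hyperplanes. As a function of $(X_2,\xi_2)$, $\widehat Y$ is constant on each cell of an arrangement of at most $e^{CN}$ lines. Indeed, $\tau$ and the endpoints of the intervals forming $S(z)$ are affine in $z$ between consecutive points of $\{\pm1/N\}\cup\{1/u_j:u_j\ne0\}$.

Given $\zeta_1$ and $\xi_2=z$ with $|z|\ge1/N$, the wealth $X_2\in[-2,2]$ is affine in $\xi_1$ on each of $2^{k+1}N^2$ intervals. Its slope satisfies $|1-zu_{k+1}|\ge|z|\Delta_k\ge N^{-2}$. Hence $(X_2,\xi_2)$ has density at most $e^{CN}$ on $\{|z|\ge1/N\}$.

For $\rho=e^{-C'N}$ with a large absolute constant $C'$, the $\rho$-neighborhoods of all these hyperplanes and lines are therefore visited with probability at most $2/N$, apart from the event $|\xi_2|<1/N$ already discarded. Outside these neighborhoods, points of different cells are at least $2\rho$ apart, so both functions are $(1/\rho)$-Lipschitz there. We extend them by Kirszbraun's theorem, and clip them to $[-1,1]$ and to the range of $Y$, respectively.

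\emph{Step 3: networks.} We first allow threshold units $\one_{\{s\ge0\}}$ as well as ReLU units. All quantities below are bounded on the inputs that can occur. A number is carried to the next layer through $s=s^+-s^-$. The product of a bit $\chi$ and a number $w\in[0,\Lambda]$ is $(w-\Lambda(1-\chi))^+$, and signed numbers are treated through their two parts. In particular, $\sigma$, the $w_j^+$, $\tau$ and the left sides of \eqref{e.accept} are computed in a bounded number of layers.

To test whether a number $s\ge0$ belongs to $S(z)$, we subtract from it the largest sum $\sum_j\omega_jw_j^+$ not exceeding $s$, and compare the remainder with $\tau$. Since $w_{j+1}^+\le w_j^+/2$, these sums are non-decreasing in the lexicographic order of $\omega$. So the subtraction can be done greedily, $b$ digits at a time. Let $0=\Sigma_0\le\Sigma_1\le\cdots$ be the at most $2^b$ sums formed from the current block, in lexicographic order. They are fixed linear functions of the $w_j^+$, and the greedy update is
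$$
s\ \mapsto\ s-\sum_{l\ge1}(\Sigma_l-\Sigma_{l-1})\one_{\{s\ge\Sigma_l\}} .
$$
It takes $C$ layers of width $C2^b$. Negative inputs are rejected by one more threshold. We run the at most $3N^3$ tests in \eqref{e.accept} in parallel and combine their outcomes by thresholds. As $k\le6N$, this computes $\widehat Y$ with depth $C(1+N/b)$ and width $CN^32^b$.

At time one, $i$ and the indicators of $\mu$ are obtained from $CN^2$ thresholds in a bounded number of layers. The same greedy scheme with weights $2^{-j}$ yields the digits of $x$ as linear combinations of thresholds, and we accumulate $\psi_N(x)$ block by block. The clipped outputs for the three dates are combined using the bits $(1-|t-t'|)^+$, $t'=0,1,2$.

Finally, replace each threshold by $(1+\lambda s)^+-(\lambda s)^+$. For every fixed $s$, this equals $\one_{\{s\ge0\}}$ once $\lambda$ is large. By induction over the layers and dates, the actions along each trajectory are unchanged for all large $\lambda$. Hence, for some $\lambda$, they are unchanged with probability at least $1-2/N$.
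\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{t.rate}]
Set $N:=\lfloor c_0\kappa\rfloor$ for a small absolute constant $c_0$. Then $\cN$ meets the size requirements of Lemma \ref{l.code}. This is clear for $\Lip_K$. For networks, take $D_0\ge4$ and $b:=\lfloor\frac18\log_2W\rfloor\ge1$, so that $N\le Cc_0Db$. The depth requirement holds if $c_0$ is small and $D_0$ is large. The width requirement holds for small $c_0$ because $D^3b^32^b\le4W^{3/4}4^b\le4W$.

For \eqref{e.quantile}, take $B:=\lfloor((1-p)N/140)^{1/q}\rfloor$. If $B\ge2$, Lemma \ref{l.code} applies and $\P(\Omega_0^c)\le(1-p)/2$. Since $\Omega_0$ is determined by $(Z_1,Z_2)$,
$$
\E[R^2\one_{\Omega_0}]=\E\big[(\beta^2\xi_2^2+|\widehat Y-Y|^2/3)\one_{\Omega_0}\big]\le17/B^2 .
$$
Chebyshev's inequality gives $\eps_p(a)\le C_p/B\le C_p\kappa^{-1/q}$. If $B<2$, then $\kappa^{1/q}\le C_p$, and the zero feedback suffices because $\E[H^2]\le1$.

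For \eqref{e.bias}, take $B:=\lfloor N^{1/(q+2)}\rfloor$. If $N<100$ or $B<2$, then $\kappa^{1/(q+2)}\le C$ and the zero feedback again suffices. Otherwise, we use Lemma \ref{l.code} and the inequality $\E[e^{\theta\cdot Z_t}]\le e^{|\theta|^2/6}$ to obtain
$$
v(a)\le\E\big[e^{-\beta\xi_2}(1+|\widehat Y-Y|^2/3)\big]\le1+\E[\beta^2]+\E|\widehat Y-Y|^2\le1+\frac{17}{B^2}+\frac{350M}N .
$$
Since $M/N\le B^{-2}\le C\kappa^{-2/(d+1)}$, the proof is complete.
\end{proof}

\section{Overlearning and Convergence}
\label{s.erm}

We continue with the example of Section \ref{s.example}. Let $\cL_n$ consist of $n\ge10$ independent trajectories. We say that $\hat a\in\cN$ is \emph{trained in} $\cN$ if $L(\hat a;\cL_n)\le\inf_{a\in\cN}L(a;\cL_n)+1/n$. The larger of the two errors estimated in \cite[Theorem 8.5]{RS} is
$$
\Err(\hat a):=\max\big\{|L(\hat a;\cL_n)-v^*|,\ v(\hat a)-v^*\big\}.
$$

\begin{theorem}
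\label{t.erm}
{\rm(i)} With probability at least $1-C/n$, the following hold simultaneously for all $K,D,W$:
\begin{align*}
\Err(\hat a)&\ge c\,(\ln n)^{-2/(d-1)}&&\text{for every $\hat a$ trained in }\Lip_K,\\
\Err(\hat a)&\ge c\,(D\ln n)^{-2/(d-1)}&&\text{for every $\hat a$ trained in }\Net_{D,W}.
\end{align*}
{\rm(ii)} If $\hat a$ is trained in $\Lip_K$ with $K=3n^{1/(12d)}$, then
$$
\E[\Err(\hat a)]\le C_d(\ln n)^{-2/(d+1)} .
$$
{\rm(iii)} If $\hat a$ is trained in $\Net_{D,D^4}$ with $D=\lceil D_0n^{1/20}\rceil$, then
$$
\E[\Err(\hat a)]\le C_d\,n^{-1/(10(d+1))} .
$$
\end{theorem}

Since (i) is uniform in the hypothesis space, it also covers data-dependent choices of $K$ or $W$.

\begin{proof}
(i) We show that every space is either too small to remember or large enough to overlearn. With probability at least $1-1/n$, the $2n+1$ numbers $0$, $3+\xi_1^{(i)}$ and $6+\xi_2^{(i)}$ are at least $n^{-3}$ apart. Since $\E[e^{-\xi_2^2}]<3/4$, with probability at least $1-C/n$ we also have
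$$
\frac1n\sum_{i=1}^n\exp\big(-(\xi_2^{(i)})^2\big)\le\frac45 .
$$
Suppose that both events occur. Let $F$ be the piecewise linear interpolant that takes the values $e_1$, $\xi_2^{(i)}e_1$ and $(0,Y^{(i)})$ at the above points, respectively, and is constant beyond the extreme points. The feedback $a(t,x,z):=F(3t+z\cdot e_1)$ has hedging error $(\xi_2^{(i)})^2$ on the $i$-th trajectory. So $L(a;\cL_n)\le4/5$.

This feedback lies in $\Lip_K$ if $K\ge2n^3$. It lies in $\Net_{D,W}$ if $W\ge2n$, as one hidden layer computes it and the others copy that layer. In these cases, every trained $\hat a$ has $v^*-L(\hat a;\cL_n)\ge1/10$. In the remaining cases, $\kappa\le4\ln n$ or $\kappa\le2D\ln n$, respectively, and \eqref{e.bias} bounds $v(\hat a)-v^*$ from below.

(ii) Set $G_n:=\sup_{a\in\cN}|v(a)-L(a;\cL_n)|$. As in \cite{RS}, the definition of a trained action implies
\begin{equation}
\label{e.tradeoff}
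\Err(\hat a)\le\inf_{a\in\cN}v(a)-v^*+2G_n+1/n .
\end{equation}
For $a\in\Lip_K$, the cost is a $C_dK^2$-Lipschitz function of $Z\in[-1,1]^{3d}$. The expected $1$-Wasserstein distance between a law on this cube and its empirical measure is at most $C_dn^{-1/(3d)}$ by \cite{FG}. Hence $\E[G_n]\le C_dn^{-1/(6d)}$, and we conclude by \eqref{e.bias} and \eqref{e.tradeoff}.

(iii) A class of sets indexed by $P$ real parameters, in which membership is decided by $P'$ arithmetic operations and comparisons, has VC dimension at most $CPP'$ by \cite{GJ}. For the subgraphs of $-R$ we may take $P,P'\le C_dDW^2=C_dD^9$. The same dimension bound holds for the costs $e^{-R}$, by monotonicity. For functions bounded by $c^*$ whose subgraphs have VC dimension $V$, the expected uniform deviation is at most $Cc^*\sqrt{V/n}$ \cite[Theorems 2.6.7 and 2.14.1]{VW}. Thus
$$
\E[G_n]\le C_dD^9/\sqrt n\le C_dn^{-1/20}.
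$$
By \eqref{e.bias}, the bias is at most $CD^{-2/(d+1)}$, and \eqref{e.tradeoff} completes the proof.
\end{proof}

\section{Conclusions}

When the action moves the state non-degenerately, the feedback value targeted by dynamic deep empirical risk minimization is the full adapted value, with or without a Markov structure. In this respect, the convergence theory of \cite{RS} is stronger than it appears. However, it cannot be supplemented with a polynomial rate for Lipschitz spaces or networks of fixed depth, even with two assets, three periods and analytic coefficients. These spaces overlearn long before they can use wealth as an accurate memory.

The obstruction comes from the choice of the state. In our example, supplying $Z_1$ as an input at time two makes the optimal rule at each date affine. The rate \eqref{e.quantile} is sharp up to constants, but we have not closed the gap between the exponents $2/(d-1)$ and $2/(d+1)$ for the expected loss, nor optimized the exponent in Theorem \ref{t.erm}(iii). The upper bounds concern near-minimizers of the empirical loss, and we do not know whether gradient methods find such feedbacks.

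\end{document}
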